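\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hS}{\hat{\mathbf{\Sigma}}}
\newcommand{\nF}[1]{\Vert #1 \Vert_{F}}
\newcommand{\nN}[1]{\Vert #1 \Vert_{*}}
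\newcommand{\nO}[1]{\Vert #1 \Vert_{op}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Convergence for the Two-Stage\\ Relaxed Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-stage relaxed greedy algorithm (TSRGA) of Huang and Tsay fits a multivariate linear regression to feature-distributed data in a number of communication rounds governed by the sparsity of the model. This paper gives a short, self-contained proof of their convergence theorem, including the sure-screening theorem on which it rests. Both stages are analyzed through a single descent inequality for the training loss. The argument uses slightly weaker assumptions than the original and removes a logarithmic factor from the estimation error. A few more lines reduce the bound on the length of the first stage from $O_p(s_n^2)$ to $O_p(s_n)$, where $s_n$ is the sparsity parameter.
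\end{abstract}

\noindent\textbf{Keywords:} Frank-Wolfe algorithm, Linear convergence, Sure screening, Reduced-rank regression, Distributed computing

\section{Introduction}

When the predictors of a regression are held by different computing nodes, every iteration of a fitting algorithm costs a round of communication. The relaxed greedy algorithm (RGA), also known as the Frank-Wolfe algorithm, keeps each round cheap because it transmits only a rank-one matrix. In general, however, it converges sub-linearly, so it needs many rounds.

\citet{HT} overcame this difficulty with a two-stage relaxed greedy algorithm (TSRGA). A first run of RGA is stopped early and screens the predictors. A second run estimates the coefficients of the predictors that survive. Their main theorem shows that the second run reaches its statistical error bound after a number of iterations that is, up to a logarithm, proportional to the size of the screened model.

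Their proof follows the distance from the iterates to the noise-free response. This distance need not decrease, so each step is paired with a hypothetical ``noiseless update.'' The two step sizes must then be compared, which requires a lower bound on the length of every search direction and a check that the noiseless line search is not truncated. The resulting perturbed recursions are solved separately on several events. Since the perturbations accumulate, a further argument is needed for the late iterates.

This paper gives a proof that needs none of these steps. We follow the training loss, which decreases by construction, and we bound the outcome of each line search by inserting a convenient step size. In the first stage, this shows that a small decrease of the loss certifies a small error. In the second stage, we project the response onto the span of the dictionary. The projected residual contracts geometrically until it falls below a fixed level, and by monotonicity it stays below that level forever. The noise is thus paid for once rather than at every step, which is why a logarithmic factor disappears from the error. The complete argument is in Appendices \ref{app:proofs} and \ref{app:details}. Our four results are numbered like their counterparts in the arXiv version of \citet{HT}, to which all comparisons refer.

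We close the introduction with notation. For matrices, $\langle \bA,\bB\rangle=\mathrm{tr}(\bA^\top\bB)$, and $\nF{\cdot}$, $\nO{\cdot}$, $\nN{\cdot}$ are the Frobenius, operator and nuclear norms. We write $\sigma_l(\bA)$ for the $l$-th largest singular value, $\bA^{+}$ for the pseudoinverse, and $\sharp(J)$ for the size of a set $J$. The only results used without proof are textbook matrix inequalities \citep[see][]{HJ}. They are Weyl's inequality $|\sigma_l(\bA)-\sigma_l(\bB)|\le\nO{\bA-\bB}$, the bounds
\[
|\langle\bA,\bB\rangle|\le\nO{\bA}\nN{\bB},\qquad \nF{\bB}\le\nN{\bB}\le\sqrt{\rank(\bB)}\,\nF{\bB},
\]
and the fact that multiplying by $\bA$ on either side increases each of the three norms by a factor of at most $\nO{\bA}$.

\section{Regression framework and the two-stage algorithm}

This section recalls the model and the algorithm of \citet{HT}, and then identifies the earlier ideas used in our proof.

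\subsection{Model and relaxed greedy iterations}

The $n\times d_n$ response matrix is
\[
\bY=\tilde\bY+\bE,\qquad \tilde\bY=\sum_{j=1}^{p_n}\bX_j\bB_j^*,
\]
where the predictors $\bX_j\in\mathbb{R}^{n\times q_{n,j}}$ are spread over the nodes, the coefficients $\bB_j^*\in\mathbb{R}^{q_{n,j}\times d_n}$ are unknown, and $\bE$ is noise. Put $\hS_j=n^{-1}\bX_j^\top\bX_j$.

Let $\mathcal{D}$ be a compact set of $n\times d_n$ matrices containing $\mathbf{0}$. RGA with dictionary $\mathcal{D}$ starts from $\bG^{(0)}=\mathbf{0}$ and sets
\begin{equation}\label{rga}
\bZ_k\in\arg\max_{\bZ\in\mathcal{D}}\langle\bY-\bG^{(k-1)},\bZ\rangle,\qquad
\bG^{(k)}=(1-\lambda_k)\bG^{(k-1)}+\lambda_k\bZ_k,
\end{equation}
where $\lambda_k\in[0,1]$ minimizes $\nF{\bY-\bG^{(k)}}$. In both stages below, $\bZ_k=\bX_j\bB$ for some $j$, and the coefficient estimates are updated by the same convex combinations as $\bG^{(k)}$. The maximizer is computed from a leading pair of singular vectors, so $\bB$ has rank one and an iteration costs each worker node $O(n+d_n)$ bytes of communication.

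\subsection{First stage and its stopping criterion}

Fix $L_n=d_n^{1/2}L_0$. The first stage uses the dictionary
\[
\mathcal{D}_1=\{\bX_j\bB: 1\le j\le p_n,\ \nN{\bB}\le L_n\}.
\]
Denote its iterates by $\hat\bG^{(k)}=\sum_j\bX_j\hat\bB_j^{(k)}$, and let $\hat\sigma_k^2=(nd_n)^{-1}\nF{\bY-\hat\bG^{(k)}}^2$. Given a threshold $t_n$ and a cap $K_n$, the just-in-time criterion stops at
\begin{equation}\label{jit}
\hat k=\min\{1\le k\le K_n:\hat\sigma_k^2\ge(1-t_n)\hat\sigma_{k-1}^2\},
\end{equation}
with $\hat k=K_n$ if the set is empty. The output is the set $\hat J$ of indices selected in the first $\hat k$ steps, together with the total rank $\hat r=\sum_j\rank(\hat\bB_j^{(\hat k)})$.

\subsection{Second stage}

Let $j\in\hat J$. If $\hat r<\min\{q_{n,j},d_n\}$, the columns of $\bU_j$ and $\bV_j$ are the leading $\hat r$ left and right singular vectors of $\bX_j^\top\bY$. Otherwise they are complete sets of singular vectors, so that $\bU_j$ and $\bV_j$ are square orthogonal matrices. The second stage restarts RGA with the dictionary
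\[
\mathcal{D}_2=\{\bX_j\hS_j^{-1}\bU_j\bS\bV_j^\top: j\in\hat J,\ \nN{\bS}\le L_n\}.
\]
Denote its iterates by $\check\bG^{(m)}=\sum_j\bX_j\check\bB_j^{(m)}$, where $\check\bB_j^{(m)}=\mathbf{0}$ for $j\notin\hat J$. The size of the screened model is measured by
\[
\kappa_n=\sharp(\hat J)\,\max_{j\in\hat J}\min\{\hat r,q_{n,j},d_n\},
\]
which is the quantity $\kappa_n$ of \citet{HT} written without cases.

\subsection{Related analyses}

The closest work is \citet{HT}, which contains the only proof of these theorems known to us. We retain three of its ideas. Ranks are recovered from a small prediction error through a sparse eigenvalue bound. On the screened model, the nuclear and Frobenius norms are comparable up to a factor $\sqrt{\kappa_n}$. Consequently, the second-stage feasible set contains a ball around a surrogate for $\tilde\bY$.

The descent inequality in Lemma \ref{lem:step} is the standard one for the algorithm of \citet{FW}; see \citet{Jaggi}. Its use against a fixed comparison point, as in \eqref{rec} below, follows \citet{Jones} and \citet{BCDD}.

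Linear convergence when the minimizer is an interior point goes back to \citet{GM} and \citet{BT}; see also \citet{LJ} and, recently, \citet{RT}. From this literature we borrow the device of testing the greedy step against a point of the interior ball in the direction of the residual. \citet{Cherfaoui} use it for noiseless sparse recovery. \citet{Vijay} derives statistical rates from the interior theory by showing that the noisy response is itself an interior point with high probability. In our setting, the bound on the distance from the projected response to the center of the ball may exceed the radius. Lemma \ref{lem:ball} therefore adapts the classical argument so that the position of the minimizer plays no role.

Finally, \citet{HT} align sample and noise-free singular vectors by means of Wedin's theorem. We instead project the true coefficients onto the sample singular subspaces. This requires only an elementary estimate that is familiar in low-rank approximation \citep[see, e.g.,][]{ZX}, which we prove in Appendix \ref{app:details}.

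\section{Convergence and communication complexity of TSRGA}

We now state the assumptions and the results, and compare them with those of \citet{HT}.

\subsection{Assumptions}

Let $J_n=\{j:\bB_j^*\ne\mathbf{0}\}$, $r_j^*=\rank(\bB_j^*)$ and $\xi_E=\max_j\nO{\bX_j^\top\bE}$.

\begin{description}
\item[(C1)] For a constant $\mu\ge1$, with probability tending to one, the eigenvalues of all the $\hS_j$ lie in $[\mu^{-1},\mu]$.

\item[(C2)] $K_n\to\infty$ and $K_n\xi_E=O_p(nd_n^{1/2})$.

\item[(C3)] With probability tending to one, for every $J$ with $\sharp(J)\le2K_n$, the eigenvalues of $n^{-1}\bX(J)^\top\bX(J)$ exceed $\mu^{-1}$, where $\bX(J)=(\bX_j:j\in J)$.

\item[(C4)] For a constant $L$, $\sum_j\nN{\bB_j^*}\le d_n^{1/2}L$. For a positive non-decreasing sequence $s_n$ with $s_n^2=o(K_n)$, we have $\sigma_{r_j^*}^2(\bB_j^*)\ge d_n/s_n$ for all $j\in J_n$.
\end{description}

The second stage requires two more conditions. Let $\bar r_j=\rank(\bX_j^\top\tilde\bY)$ and $J_o=\{j\in J_n:\bar r_j<\min\{q_{n,j},d_n\}\}$.

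\begin{description}
\item[(C5)] For some $\delta_n>0$, with probability tending to one, $\sigma_{\bar r_j}(\bX_j^\top\tilde\bY)\ge n\delta_n$ for all $j\in J_o$.

\item[(C6)] With probability tending to one, for all $j\in J_o$, the column and row spaces of $\hS_j\bB_j^*$ are contained in those of $\bX_j^\top\tilde\bY$.
\end{description}

These are the conditions of \citet{HT}, with (C6) an equivalent form of their local revelation condition. Their (C5) also asks that $\xi_E=o_p(n\delta_n)$, which our proof does not use. Throughout, the constant $L_0$ satisfies $L_0\ge2\mu L$, whereas they require $L_0\ge4\mu^2L$.

\subsection{Main results}

The first result says that the first stage misses no relevant predictor and underestimates no rank.

\begin{theorem}\label{thm:screen}
Assume (C1)--(C4), and that $M_o^{-1}\le(nd_n)^{-1}\nF{\bE}^2\le M_o$ with probability tending to one for a constant $M_o$. Let $t_n=Cs_n^{-2}$, where $C>0$ is a sufficiently small constant. Then, with probability tending to one,
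\[
\rank(\bB_j^*)\le\rank(\hat\bB_j^{(\hat k)})\quad\text{for all }j.
\]
\end{theorem}

The bound $\hat k=O_p(s_n^2)$ of \citet{HT} is obtained along the way, in \eqref{khat}. The next lemma sharpens it. It is used only to count communication, and neither theorem depends on it.

\begin{lemma}\label{lem:khat}
In the setting of Theorem \ref{thm:screen}, $\hat k=O_p(s_n)$.
\end{lemma}

We come to the main theorem.

\begin{theorem}\label{thm:main}
In the setting of Theorem \ref{thm:screen}, assume also (C5) and (C6). With probability tending to one, simultaneously for all $m\ge0$,
\begin{equation}\label{explicit}
\begin{split}
\Bigl(\frac1{d_n}\sum_{j=1}^{p_n}\nF{\bB_j^*-\check\bB_j^{(m)}}^2\Bigr)^{1/2}
\le{}&4\mu L_0\exp\Bigl(-\frac{m}{32\mu^4\kappa_n}\Bigr)+3\mu\frac{\sqrt{\kappa_n}\,\xi_E}{nd_n^{1/2}}\\
&+16\mu^2L\frac{\xi_E}{n\delta_n}\mathbf{1}\{J_o\ne\emptyset\},
\end{split}
\end{equation}
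where the exponential is read as zero if $\kappa_n=0$. In particular, suppose $\xi_E=O_p(\xi_n)$ with $0<\xi_n<nd_n^{1/2}$, and let $m_n=\lceil\rho\kappa_n\log(n^2d_n/\xi_n^2)\rceil$ for a constant $\rho\ge16\mu^4$. Then
\begin{equation}\label{rate}
\sup_{m\ge m_n}\frac1{d_n}\sum_{j=1}^{p_n}\nF{\bB_j^*-\check\bB_j^{(m)}}^2
=O_p\Bigl(\frac{\kappa_n\xi_n^2}{n^2d_n}+\frac{\xi_n^2}{n^2\delta_n^2}\mathbf{1}\{J_o\ne\emptyset\}\Bigr).
\end{equation}
\end{theorem}

Theorem 3 of \citet{HT} takes $\rho=64\mu^5/\tau^2$ with $0<\tau<1$, and has an extra factor $\log(n^2d_n/\xi_n^2)$ in the first term of \eqref{rate}. It therefore follows from Theorem \ref{thm:main}.\footnote{Their statement tacitly takes this logarithm to be positive and bounded away from zero. If it tended to zero quickly, $m_n$ would equal one and the statement would claim consistency after a single step. The logarithm diverges whenever $\xi_n=o(nd_n^{1/2})$, and (C2) always permits such a choice.}

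The two stages together take $\hat k+m_n$ iterations. Each first-stage step adds at most one index and one unit of rank, so $\kappa_n\le\hat k\min\{\hat k,d_n\}$. Lemma \ref{lem:khat} and Theorem \ref{thm:main} thus give the following.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, if $\kappa_n=O_p(\mathfrak{s}_n)$, then TSRGA attains the error \eqref{rate}, with $\mathfrak{s}_n$ in place of $\kappa_n$, at a cost of
\[
O_p\Bigl((n+d_n)\Bigl\{s_n+\mathfrak{s}_n\log\frac{n^2d_n}{\xi_n^2}\Bigr\}\Bigr)
\]
bytes per worker node. One may always take $\mathfrak{s}_n=s_n\min\{s_n,d_n\}$.
\end{corollary}

The term $s_n$ is the cost of the first stage. \citet{HT} do not display that cost, which is absorbed under their choices $\mathfrak{s}_n=s_n^4$ in general and $\mathfrak{s}_n=s_n^2$ for a scalar response. Corollary \ref{cor} lowers these choices to $s_n^2$ and $s_n$.

\begin{example}[Sparse regression with a scalar response]
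Let $d_n=q_{n,j}=1$, so that $J_o=\emptyset$. Suppose the assumptions of Theorem \ref{thm:screen} hold, $\log p_n=o(n)$, and $\xi_E=O_p(\sqrt{n\log p_n})$. Then TSRGA has squared estimation error $O_p(s_n\log p_n/n)$ after $O_p(ns_n\log(n/\log p_n))$ bytes of communication per worker node.
\end{example}

\section{Conclusion}

The guarantees of TSRGA follow from one descent inequality applied at two test points. Testing against the noise-free response explains why the stopping criterion screens. Testing against a point of a ball inside the feasible set explains why the second stage converges geometrically. Neither argument uses a formula for the step size. This may help in analyzing the variant for generalized linear models proposed by \citet{HT}, whose line search has no closed form; we have not pursued that extension.

\appendix

\section{Proofs}\label{app:proofs}

We first remove $n$ and $d_n$ from the formulas. Divide each $\bX_j$ by $\sqrt n$, all coefficient matrices by $\sqrt{d_n}$, and $\bY$, $\tilde\bY$, $\bE$ and the iterates by $\sqrt{nd_n}$, keeping the same symbols. Then $L_n$ becomes $L_0$, $\hS_j=\bX_j^\top\bX_j$, and $\hat\sigma_k^2=\nF{\bY-\hat\bG^{(k)}}^2$. The quantity $\max_j\nO{\bX_j^\top\bE}$ and the lower bound in (C5) become, respectively,
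\[
\eta=\frac{\xi_E}{nd_n^{1/2}}\qquad\text{and}\qquad\delta=\frac{\delta_n}{d_n^{1/2}}.
\]
By (C2) and (C4), $s_n^2\eta=o_p(1)$, and $s_n\ge s_1>0$. Hence, with probability tending to one,
\begin{equation}\label{small}
4L_0\eta<\min\Bigl\{\frac1{2M_o},\frac1{2\mu s_n}\Bigr\}.
\end{equation}
We take $n$ large and work on the event where \eqref{small}, the bounds on $\nF{\bE}$, and the properties in (C1) and (C3) hold. For Theorem \ref{thm:main} we add those in (C5) and (C6). This event has probability tending to one, and the argument on it is deterministic.

For $\bW=\sum_j\bX_j\bB_j$, the definition of $\eta$ and (C3) give
\begin{align}
|\langle\bE,\bW\rangle|&\le\eta\sum_j\nN{\bB_j},\label{noise}\\
\sum_j\nF{\bB_j}^2&\le\mu\nF{\bW}^2\quad\text{if at most $2K_n$ of the $\bB_j$ are non-zero}.\label{eig}
\end{align}
By (C1), both $\bX_j$ and $\bX_j\hS_j^{-1}$ have operator norm at most $\sqrt\mu$. So the convex hulls $\mathcal{C}_1$ of $\mathcal{D}_1$ and $\mathcal{C}_2$ of $\mathcal{D}_2$ have diameter at most $D=2\sqrt\mu L_0$.

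\begin{lemma}\label{lem:step}
Suppose the convex hull $\mathcal{C}$ of $\mathcal{D}$ has diameter at most $D$. For all $\bH\in\mathcal{C}$ and $\lambda\in[0,1]$, the iterates \eqref{rga} satisfy
\begin{equation}\label{step}
\nF{\bY-\bG^{(k)}}^2\le\nF{\bY-\bG^{(k-1)}}^2-2\lambda\langle\bY-\bG^{(k-1)},\bH-\bG^{(k-1)}\rangle+\lambda^2D^2.
\end{equation}
In particular, taking $\lambda=0$, the loss is non-increasing.
\end{lemma}

\begin{proof}
By the choice of $\lambda_k$, the left side is at most $\nF{\bY-\bG^{(k-1)}-\lambda(\bZ_k-\bG^{(k-1)})}^2$. Expand the square, and note that $\bZ_k$ maximizes the linear function $\langle\bY-\bG^{(k-1)},\cdot\rangle$ over $\mathcal{D}$, hence over $\mathcal{C}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:screen}]
Let $M_1=(\sqrt\mu L+\sqrt{M_o})^2$, so that $\hat\sigma_0^2\le M_1$. Take any $C>0$ with
\[
\sqrt C\le\min\Bigl\{s_1,\frac1{2\mu(M_1+D^2)}\Bigr\}.
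\]
Then $t_n\le1$. Define the excess loss $h_k=\hat\sigma_k^2-\nF{\bE}^2$. By \eqref{noise},
\begin{equation}\label{excess}
\bigl|h_k-\nF{\tilde\bY-\hat\bG^{(k)}}^2\bigr|=2|\langle\bE,\tilde\bY-\hat\bG^{(k)}\rangle|\le4L_0\eta.
\end{equation}
With \eqref{small}, this gives $\hat\sigma_k^2\ge1/(2M_o)$ for every $k$. Each step before $\hat k$ multiplies the loss by less than $1-t_n\le e^{-t_n}$, so
\begin{equation}\label{khat}
\hat k\le1+t_n^{-1}\log(2M_oM_1)=O(s_n^2).
\end{equation}
Thus $\hat k<K_n$, and the inequality in \eqref{jit} holds at $\hat k$. It gives $h_{\hat k-1}-h_{\hat k}\le t_nM_1$.

For any $\bG$ we have $2\langle\bY-\bG,\tilde\bY-\bG\rangle=\nF{\bY-\bG}^2+\nF{\tilde\bY-\bG}^2-\nF{\bE}^2$. Hence \eqref{step} with $\bH=\tilde\bY\in\mathcal{C}_1$ yields
\begin{equation}\label{rec}
h_k\le(1-\lambda)h_{k-1}+\lambda^2D^2,\qquad0\le\lambda\le1.
\end{equation}
Taking $k=\hat k$ and $\lambda=\sqrt{t_n}$, we get
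\[
h_{\hat k}\le h_{\hat k-1}\le\frac{h_{\hat k-1}-h_{\hat k}}{\sqrt{t_n}}+\sqrt{t_n}D^2\le\sqrt{t_n}(M_1+D^2)\le\frac1{2\mu s_n}.
\]
By (C4), $\sharp(J_n)\le L\sqrt{s_n}\le K_n$, so \eqref{eig} applies to $\tilde\bY-\hat\bG^{(\hat k)}$. Together with \eqref{excess} and \eqref{small}, it shows that for $j\in J_n$,
\[
\nO{\bB_j^*-\hat\bB_j^{(\hat k)}}^2\le\mu(h_{\hat k}+4L_0\eta)<s_n^{-1}\le\sigma_{r_j^*}^2(\bB_j^*).
\]
Weyl's inequality now gives $\sigma_{r_j^*}(\hat\bB_j^{(\hat k)})>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:khat}]
Using $\lambda=2/(k+1)$ in \eqref{rec}, induction gives $h_k\le4D^2/(k+1)$ for $k\ge1$. Let $l=\lceil s_n\rceil$ and suppose $\hat k>l$. Each of the steps $l+1,\ldots,\hat k-1$ lowers the loss by at least $t_n/(2M_o)$. Hence, by \eqref{excess} and \eqref{small},
\[
(\hat k-1-l)\frac{C}{2M_os_n^2}\le h_l-h_{\hat k-1}\le\frac{4D^2}{s_n}+\frac1{2\mu s_n},
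\]
and so $\hat k=O(s_n)$.
\end{proof}

For the second stage we use the following property of RGA, which holds for an arbitrary response $\bY$.

\begin{lemma}\label{lem:ball}
In the setting of Lemma \ref{lem:step}, let $\Pi$ be the orthogonal projection onto a linear space $\mathcal{W}\supseteq\mathcal{C}$. Suppose $\mathcal{C}$ contains the closed ball of $\mathcal{W}$ with center $\bar\bY$ and radius $a\in(0,D/2]$. Then, for all $m\ge0$,
\[
\nF{\bG^{(m)}-\bar\bY}\le3\nF{\Pi\bY-\bar\bY}+2D\exp\Bigl(-\frac{ma^2}{2D^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\nF{\Pi\bY-\bar\bY}$, $\bR_k=\Pi\bY-\bG^{(k)}$ and $e_k=\nF{\bR_k}$. Since $\bY-\Pi\bY$ is orthogonal to $\mathcal{W}$, \eqref{step} remains true with $\Pi\bY$ in place of $\bY$, and $e_k$ is non-increasing. As $\nF{\bG^{(m)}-\bar\bY}\le\varepsilon+e_m$, we may assume $e_m>2\varepsilon$.

For $k\le m$ we then have $2\varepsilon<e_k\le\varepsilon+D$, whence $e_k\le2D$. The point $\bH=\bar\bY+a\bR_k/e_k$ lies in $\mathcal{C}$, and
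\[
\langle\bR_k,\bH-\bG^{(k)}\rangle=ae_k+e_k^2-\langle\bR_k,\Pi\bY-\bar\bY\rangle\ge ae_k+e_k(e_k-\varepsilon)\ge ae_k.
\]
So \eqref{step} with $\lambda=ae_k/D^2\le1$ gives $e_{k+1}^2\le(1-a^2/D^2)e_k^2$. Iterating from $e_0\le2D$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:screen}, $J_n\subseteq\hat J$ and $\rank(\tilde\bY)\le\sum_jr_j^*\le\hat r$. If $\kappa_n=0$, then $\hat r=0$, so all true and estimated coefficients vanish. Assume therefore that $\kappa_n\ge1$.

Let $\mathcal{W}$ be the linear space of sums $\bW=\sum_{j\in\hat J}\bX_j\bB_j$ in which each $\bB_j$ has the form $\hS_j^{-1}\bU_j\bS_j\bV_j^\top$. Since $\nN{\bS_j}=\nN{\hS_j\bB_j}$, the set $\mathcal{C}_2$ consists of those sums with $\sum_j\nN{\hS_j\bB_j}\le L_0$. The ranks of the $\bB_j$ add up to at most $\kappa_n$, so the Cauchy-Schwarz inequality and \eqref{eig} give
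\begin{equation}\label{compare}
\sum_j\nN{\bB_j}\le\Bigl(\kappa_n\sum_j\nF{\bB_j}^2\Bigr)^{1/2}\le\sqrt{\mu\kappa_n}\,\nF{\bW},\qquad\bW\in\mathcal{W}.
\end{equation}

\emph{The ball.} Put $\bT_j=\hS_j\bB_j^*$, $\bP_j=\bU_j\bU_j^\top$, $\bQ_j=\bV_j\bV_j^\top$, and
\[
\bar\bY=\sum_{j\in J_n}\bX_j\hS_j^{-1}\bP_j\bT_j\bQ_j\in\mathcal{W},\qquad a=\frac{L_0}{2\mu\sqrt{\mu\kappa_n}}=\frac{D}{4\mu^2\sqrt{\kappa_n}}.
\]
We have $\sum_j\nN{\bP_j\bT_j\bQ_j}\le\sum_j\nN{\bT_j}\le\mu L\le L_0/2$. By \eqref{compare}, any $\bW\in\mathcal{W}$ with $\nF{\bW}\le a$ has $\sum_j\nN{\hS_j\bB_j}\le L_0/2$. Hence $\bar\bY+\bW\in\mathcal{C}_2$, and Lemma \ref{lem:ball} applies.

\emph{The noise.} By \eqref{noise} and \eqref{compare}, $\nF{\Pi\bE}^2=\langle\bE,\Pi\bE\rangle\le\eta\sqrt{\mu\kappa_n}\,\nF{\Pi\bE}$. Writing $b=\nF{\tilde\bY-\bar\bY}$, we obtain
\[
\nF{\Pi\bY-\bar\bY}=\nF{\Pi\bE+\Pi(\tilde\bY-\bar\bY)}\le\eta\sqrt{\mu\kappa_n}+b.
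\]

\emph{The bias.} Let $j\in J_n$. If $\hat r\ge\min\{q_{n,j},d_n\}$, then $\bP_j\bT_j\bQ_j=\bT_j$. Otherwise $\bar r_j\le\rank(\tilde\bY)\le\hat r<\min\{q_{n,j},d_n\}$, so $j\in J_o$. In that case, by (C5) and (C6), Lemma \ref{lem:proj} below applies with $\bA=\bX_j^\top\tilde\bY$, $\hat\bA=\bX_j^\top\bY$, $r=\hat r$ and $\bT=\bT_j$. Therefore
\[
b\le\sqrt\mu\sum_{j\in J_n}\nF{\bT_j-\bP_j\bT_j\bQ_j}\le4\mu^{3/2}L\,\frac\eta\delta\,\mathbf{1}\{J_o\ne\emptyset\}.
\]

Combining \eqref{eig}, the triangle inequality and Lemma \ref{lem:ball}, we arrive at
\begin{align*}
\Bigl(\sum_j\nF{\bB_j^*-\check\bB_j^{(m)}}^2\Bigr)^{1/2}
&\le\sqrt\mu\,\bigl(b+\nF{\check\bG^{(m)}-\bar\bY}\bigr)\\
&\le\sqrt\mu\,\Bigl\{4b+3\eta\sqrt{\mu\kappa_n}+2D\exp\Bigl(-\frac m{32\mu^4\kappa_n}\Bigr)\Bigr\}.
\end{align*}
Substituting for $b$ and $D$ and returning to the original units gives \eqref{explicit}. For $m\ge m_n$ the exponential is at most $\xi_n/(nd_n^{1/2})$. Since $\kappa_n\ge1$ and $\xi_E=O_p(\xi_n)$, \eqref{rate} follows.
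\end{proof}

\section{An auxiliary projection bound}\label{app:details}

It remains to prove the estimate used for the bias.

\begin{lemma}\label{lem:proj}
Let $\bA$ and $\hat\bA$ be $q\times d$ matrices with $\nO{\hat\bA-\bA}\le\eta$. Suppose $\rank(\bA)\le r<\min\{q,d\}$, and that the non-zero singular values of $\bA$ are at least $\delta>0$. Let $\bP$ and $\bQ$ be the orthogonal projections onto the spans of the leading $r$ left and right singular vectors of $\hat\bA$. If the column and row spaces of $\bT$ are contained in those of $\bA$, then
\[
\nF{\bT-\bP\bT\bQ}\le\frac{4\eta}\delta\nF{\bT}.
\]
\end{lemma}

\begin{proof}
By Weyl's inequality, $\nO{(\bI-\bP)\hat\bA}=\sigma_{r+1}(\hat\bA)\le\eta$, so $\nO{(\bI-\bP)\bA}\le2\eta$. Since $\bT=\bA\bA^+\bT$ and $\nO{\bA^+}\le1/\delta$, we get $\nF{(\bI-\bP)\bT}\le(2\eta/\delta)\nF{\bT}$. Transposing gives the same bound for $\nF{\bT(\bI-\bQ)}$. Finally, $\bT-\bP\bT\bQ=(\bI-\bP)\bT+\bP\bT(\bI-\bQ)$.
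\end{proof}

\end{document}
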